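# A TIGHT LOWER BOUND ON THE DIMENSION DEPENDENCE OF DISCRETE SPSA UNDER THE POINTWISE INNER PRODUCT CONDITION

Claude

*Autonomous unpublished manuscript*

# Abstract

The middle point discrete simultaneous perturbation stochastic approximation (DSPSA) algorithm minimizes a loss on $\mathbb Z^p$ using two noisy measurements per iteration. The finite sample bound of Wang (2013) needs order $pb/\mu^2$ iterations to guarantee the exact minimizer with constant probability. Here $\mu$ is the margin in an inner product condition, and $b$ controls the second moment of a measured difference. We determine how far the factor $p$ can be reduced when conditions of these two types hold on every unit hypercube and the minimizer lies within distance $p^4$ of the initial guess.

The answer is $\log^2p$. For $b/\mu^2\ge1600p$, which is the whole possible range up to the constant, we construct strongly convex losses on which every algorithm needs order $(b/\mu^2)\log^2p$ measurements. We then show that unmodified DSPSA, with suitable gains, attains this order under noise with only a finite variance. In the same range, the minimax expected number of measurements at error probability $\delta\le1/4$ has order $(b/\mu^2)(\log^2p+\log(1/\delta))$.

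# Chapter 1. Introduction

This chapter explains the question, defines the class of problems, and reviews related work. The results are summarized in Section 1.3.

## 1.1 Motivation

Simultaneous perturbation methods (Spall, 1992) are attractive because the number of measurements in one iteration does not grow with the dimension $p$. Whether this is a real saving depends on how the number of iterations grows.

Wang (2013, Theorem 3.1 and Corollary 3.2) bounds the mean squared error of DSPSA, and multiplies the bound by four to control the probability of missing the minimizer. With gains $a/(1+A+k)$ and $2\mu a>1$, the leading term of the bound is at least
$$\frac{pba^2}{(2\mu a-1)(1+A+k)}\ge\frac{pb}{\mu^2(1+A+k)}.$$
Thus the factor $p$ saved in each iteration returns in the number of iterations. We ask how much of this factor is unavoidable, for DSPSA or for any other algorithm.

## 1.2 Finding the Exact Minimizer

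### 1.2.1 Problem Statement

Let $p\ge2$, and let $L:\mathbb Z^p\to\mathbb R$ have a unique minimizer $\theta^*$. A measurement at $z\in\mathbb Z^p$ returns $y(z)=L(z)+\varepsilon$. Given everything that precedes it, including the choice of $z$, the noise $\varepsilon$ has mean 0 and variance at most $\sigma^2$. A *problem* is a loss together with its noise. An algorithm may be adaptive and randomized, and may measure anywhere in $\mathbb Z^p$. We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$.

For a middle point $m\in\mathbb Z^p+\frac12\mathbf 1$, let $Q(m)=m+[-\frac12,\frac12]^p$. With $\Delta$ uniform on $\{-1,1\}^p$, put
$$D(m,\Delta)=L(m+\Delta/2)-L(m-\Delta/2),\qquad \bar g(m)=E[D(m,\Delta)\Delta].$$
The $i$th component of $\bar g(m)$ is the average increment of $L$ over the edges of $Q(m)$ in direction $i$. DSPSA uses fresh independent copies $\Delta_k$ of $\Delta$:
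$$m_k=\lfloor\hat\theta_k\rfloor+\tfrac12\mathbf 1,\qquad \xi_k=y(m_k+\Delta_k/2)-y(m_k-\Delta_k/2),\qquad \hat\theta_{k+1}=\hat\theta_k-a_k\xi_k\Delta_k.$$
It reports the rounded point $[\hat\theta_k]$.

For known $\mu,b>0$, let $\mathcal C(p,\mu,b)$ be the class of problems such that

(i) $\bar g(m)^T(\theta-\theta^*)\ge\mu\|\theta-\theta^*\|^2$ for all middle points $m$ and all $\theta\in Q(m)$;

(ii) $E\,D(m,\Delta)^2+2\sigma^2\le b\max\{1,\|m-\theta^*\|^2/p\}$ for all middle points $m$;

(iii) $\|\theta^*\|\le p^4$.

Write $\kappa=b/\mu^2$. Dividing the measurements by $\mu$ and multiplying the gains by $\mu$ leaves the iterates unchanged. Therefore all constructions, lemmas and proofs below take $\mu=1$ and $b=\kappa$.

*Remarks:*

1. Condition (i) is the inner product condition of Wang's Theorem 2.1, with the margin of Wang's Theorem 3.1. The latter theorem assumes the margin and a second moment bound only on average along a run of DSPSA. Our pointwise conditions are more restrictive. We use them because a comparison of all algorithms needs conditions on the problem itself.

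2. The growth allowed in (ii) is necessary, since (i) gives $\|\bar g(m)\|\ge\mu\|m-\theta^*\|$. Moreover, the class is empty unless $\kappa\ge p$ (Lemma 3.1). Our question concerns the factor that multiplies $\kappa$.

3. Let $L(\theta)=(\theta-\theta^*)^T\Gamma(\theta-\theta^*)$, with $\Gamma$ symmetric and $\Gamma_{ii}-\sum_{j\ne i}|\Gamma_{ij}|\ge\mu$ for all $i$. The proof of Wang's Proposition 2.3 gives $\bar g(m)^T(\theta-\theta^*)\ge2\mu(m-\theta^*)^T(\theta-\theta^*)$ on $Q(m)$, which implies (i). Condition (ii) holds with $b=4p\|\Gamma\|^2+2\sigma^2$.

### 1.2.2 Previous Work

DSPSA and its convergence theory are due to Wang and Spall (2011, 2013) and Wang (2013). We know of no earlier minimax lower bound under its inner product condition, and no earlier guarantee for DSPSA that makes the factor $p$ polylogarithmic.

Law et al. (2022) prove exponential concentration for stochastic approximation whose drift does not vanish at the optimum. They assume sub-exponential noise, and their gradient results use the Euclidean norm of the gradient estimate, which for DSPSA is $\sqrt p\,|\xi_k|$. Ding and Wang (2023) obtain an iteration bound proportional to $\log p\,\log(1/\text{accuracy})$ for convex functions that are sharp in the $\ell_1$ norm. They use restarted mirror descent with exact subgradients; see also Juditsky and Nesterov (2014) for restarts with noise. This is the closest precedent for a product of two logarithms, but it is an upper bound for a different algorithm and oracle.

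For $L^\natural$-convex losses, Zhang et al. (2023) prove upper and lower bounds on the simulation cost whose dimension factors are polynomial. Continuous zeroth-order problems also have polynomial lower bounds (Shamir, 2013; Duchi et al., 2015). These results concern other classes and do not determine the complexity of $\mathcal C(p,\mu,b)$.

We borrow several ideas. Hiding information behind a maximum of shifted pieces goes back to Nemirovski and Yudin (1983), and Arjevani et al. (2023) use chains in which noise makes each link costly. Changing one hidden component at a time is Assouad's method, applied to adaptive measurements by Arias-Castro et al. (2013). Separating an averaged noise process from the iterates follows Tsitsiklis (1994), and our truncation is of the type used by Fuk and Nagaev (1971). Chapter 4 uses the propose-and-verify scheme of Karnin (2016) and the usual two-point argument (Kaufmann et al., 2016).

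## 1.3 Summary of Main Results

The main result is the lower bound of Chapter 2. For large $p$ and $\kappa\ge1600p$, every algorithm with at most $c\kappa\log^2p$ measurements fails on some problem in $\mathcal C(p,\mu,b)$, except with probability polynomially small in $p$. Here $c>0$ is an absolute constant. The hard losses have order $\log p$ levels that must be discovered in sequence, and each level costs order $\kappa\log p$ measurements.

Chapter 3 shows that, with suitable gains, DSPSA satisfies $P([\hat\theta_k]\ne\theta^*)=O(\kappa\log^2p/k)$ uniformly over the class. Chapter 4 adds a stopping rule and obtains the minimax order $\kappa(\log^2p+\log(1/\delta))$ for $\kappa\ge1600p$ and $\delta\le1/4$.

The numerical constants are not optimized. The results settle orders of growth, and they do not improve Wang's bound numerically in moderate dimensions.

# Chapter 2. Lower Bound for All Algorithms

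In this chapter we construct the hard losses, check that they belong to the class, and bound the speed at which an algorithm can learn them.

## 2.1 Description of Loss Functions

Fix an integer $J\ge1$, put $K=100^J$, and assume $p\ge K^4$. Let $s_j=100^{J-j}$ for $1\le j\le J$, and let $s=\sum_js_j$. Then
$$s<K/99,\qquad \sum_{l>j}s_l<s_j/99.\tag{2.1}$$
Choose $s$ disjoint blocks of $K^3$ coordinates, and assign $s_j$ of the blocks to *level* $j$. A *marking* $S$ selects one coordinate in each block. Let $S_j$ be the set of marked coordinates at level $j$. Coordinates outside the blocks are unmarked.

For real $t$, define
$$h(t)=t^2+20(-t)_+,\qquad u(t)=(3-t)_+-(-t)_+,\qquad w(t)=(2-t)_+-(-t)_+.$$
Both $u$ and $w$ are nonincreasing, with $0\le u\le3$ and $0\le w\le2$. Put $U_j(\theta)=\sum_{i\in S_1\cup\dots\cup S_j}u(\theta_i)$ and
$$T_0(\theta)=\sum_{i=1}^p(\theta_i-1)_+-60s,$$
$$T_j(\theta)=U_j(\theta)+\sum_{i\in S_j}w(\theta_i)-\frac{s_j}{4}\quad(1\le j<J),\qquad T_J(\theta)=U_J(\theta).$$
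The loss is
$$L_S=\max_{0\le j\le J}F_j,\qquad F_j(\theta)=\sum_{i=1}^ph(\theta_i)+10T_j(\theta).\tag{2.2}$$
The noises are independent $N(0,\kappa/4)$ variables.

The piece $T_j$ hides all later levels until half of the coordinates in $S_j$ have been raised to at least 2. The piece $T_0$ hides every mark if too many coordinates are raised at once. The levels shrink quickly so that, in condition (i), the first unresolved level outweighs all the hidden ones.

## 2.2 Properties of the Loss Functions

We will use the fact that an increment of a maximum lies between the smallest and largest increments of its pieces.

**Proposition 2.1.** The function $L_S$ is strongly convex on $\mathbb R^p$. Its minimizer $\theta^*$ equals 3 on the marked coordinates and 0 elsewhere. If $\kappa\ge1600p$, conditions (ii) and (iii) hold.

*Proof.* Up to a constant, each $F_j$ is a sum of functions of one coordinate. Each of these functions is $t^2$ plus one of
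$$20(-t)_+,\quad 20(-t)_++10(t-1)_+,\quad 10(-t)_++10(3-t)_+,\quad 10(3-t)_++10(2-t)_+.\tag{2.3}$$
All four are convex and 20-Lipschitz. Hence $L_S-\|\theta\|^2$ is convex.

The piece $F_J$ uses the first function on unmarked coordinates and the third on marked coordinates, so its unique minimizer is the stated $\theta^*$. At that point $T_J=0$, and all other $T_j$ are negative. Thus $L_S\ge F_J$ with equality at $\theta^*$, and $\theta^*$ is the unique minimizer of $L_S$. Also $\|\theta^*\|^2=9s\le p$, which gives (iii).

By (2.3), an edge increment of $L_S$ in direction $i$ in $Q(m)$ has absolute value at most
$$c_i=2|m_i|+20\le2|m_i-\theta_i^*|+26.$$
The variable $D(m,\Delta)$ has mean zero, and flipping $\Delta_i$ changes it by at most $2c_i$. The Efron–Stein inequality (Boucheron et al., 2013, Chapter 3) gives
$$E\,D(m,\Delta)^2\le\sum_ic_i^2\le\left(2\|m-\theta^*\|+26\sqrt p\right)^2\le784p\max\{1,\|m-\theta^*\|^2/p\}.$$
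Since $784p\le\kappa/2$ and $2\sigma^2=\kappa/2$, condition (ii) follows. Q.E.D.

**Proposition 2.2.** The function $L_S$ satisfies condition (i).

*Proof.* Fix $m$. The function $\bar g(m)^T(\theta-\theta^*)-\|\theta-\theta^*\|^2$ is concave, so it suffices to check a vertex $z$ of $Q(m)$. Put
$$r_i=|m_i-\theta_i^*|-\tfrac12\in\{0,1,2,\dots\},\qquad d_i=|z_i-\theta_i^*|\in\{r_i,r_i+1\}.$$
Orient the edges in direction $i$ away from $\theta_i^*$, and let $G_i$ be the average increment of $L_S$ along them. We must show that
$$\sum_i\gamma_i\ge0,\qquad\text{where }\gamma_i=d_i(G_i-d_i).$$

Call $i$ *critical* if it is marked and $0<m_i<3$. Along an edge in a noncritical direction, no $T_j$ decreases. The increment of $h$ is at least $2r_i+1$ if $i$ is unmarked. If $i$ is marked, it is $2r_i+7$ for $m_i>3$ and $2r_i+15$ for $m_i<0$. Hence $G_i\ge2r_i+1$, and
$$\gamma_i\ge r_i^2\ge r_i\qquad\text{for noncritical }i.\tag{2.4}$$

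For critical $i$ we have $d_i\le3$. Along its edges, the increment of $h$ is at least $-5$ and that of $T_0$ is at least $-1$. For $j\ge1$, the increment of $T_j$ is nonnegative, and it is at least 1 if $i\in S_1\cup\dots\cup S_j$.

*Case 1: $T_0(z')>0$ at some vertex $z'$.* The term $(z_i'-1)_+$ is at most $r_i$ for unmarked $i$, at most $r_i+3$ for marked noncritical $i$, and at most 2 for critical $i$. So the sum of $r_i$ over noncritical $i$ exceeds $57s$. There are at most $s$ critical coordinates, and each has $G_i\ge-15$ and $\gamma_i\ge-54$. By (2.4), $\sum_i\gamma_i>0$.

*Case 2: $T_0\le0$ at every vertex.* Let $j$ be the first index in $\{1,\dots,J-1\}$ such that
$$\sum_{i\in S_j}w(z_i')>s_j/4\quad\text{at some vertex }z'.\tag{2.5}$$
Put $j=J$ if there is no such index. For $0\le l<j$, we have $T_l\le T_J$ at every vertex. Thus $L_S=\max_{l\ge j}F_l$ on the vertices.

A critical coordinate at a level up to $j$ therefore has $G_i\ge5$, and so $\gamma_i\ge2d_i\ge r_i$. A critical coordinate at a later level has $G_i\ge-5$, and so $\gamma_i\ge-24$. If $j=J$, all the $\gamma_i$ are nonnegative.

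Otherwise, $r_i\ge(2-z_i')_+\ge w(z_i')$ for every $i\in S_j$. By (2.1), (2.4) and (2.5),
$$\sum_i\gamma_i\ge\sum_{i\in S_j}r_i-24\sum_{l>j}s_l>\frac{s_j}4-\frac{24s_j}{99}>0.$$
Q.E.D.

For $z\in\mathbb Z^p$, let $H(z)=\{i:z_i\ge2\}$ if $T_0(z)\le5s$, and let $H(z)=\emptyset$ otherwise. This set does not depend on the marking, and
$$|H(z)|\le65s.\tag{2.6}$$
For $1\le j\le J$, say that $z$ *passes level* $j$ if $|H(z)\cap S_j|\ge s_j/2$. By convention, every point passes level 0. The minimizer passes every level.

**Proposition 2.3.** Suppose that the markings $S$ and $S'$ differ only in one block of level $j$. For every $z\in\mathbb Z^p$,
$$|L_S(z)-L_{S'}(z)|\le50\cdot\mathbf 1\{z\text{ passes level }j-1\}.$$

*Proof.* Moving one mark changes each $T_l$ by at most 5, which gives the bound 50. Now suppose that $j\ge2$ and $z$ does not pass level $j-1$. The pieces $T_0,\dots,T_{j-1}$ are the same for the two markings. We show that, for either marking, one of these pieces attains the maximum.

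If $T_0(z)>5s$, this follows from $T_l\le5s$ for all $l\ge1$. Otherwise, more than half of the coordinates in $S_{j-1}$ have $z_i\le1$, and hence $w(z_i)\ge1$. For every $l\ge j$, (2.1) then gives
$$T_l(z)\le U_{j-1}(z)+\frac{5s_{j-1}}{99}<U_{j-1}(z)+\frac{s_{j-1}}4<T_{j-1}(z).$$
Q.E.D.

## 2.3 Lower Bound for Finite Sample Performance

We use a consequence of the Donsker–Varadhan formula (Boucheron et al., 2013, Chapter 4). For probability laws $P,P'$, an event $\mathcal E$, and $\lambda>0$,
$$\lambda P(\mathcal E)\le\mathrm{KL}(P\|P')+\log\left(1+e^\lambda P'(\mathcal E)\right).\tag{2.7}$$

**Theorem 2.1.** Let $J\ge1$ be an integer, $p\ge10^{8J}$, and $\kappa\ge1600p$. Consider any algorithm that takes at most $n$ measurements, where
$$n\le4\cdot10^{-5}\,\kappa J^2.$$
There is a problem in $\mathcal C(p,\mu,b)$ on which it returns $\theta^*$ with probability at most $3^{-J}$. The noise is i.i.d. Gaussian, and the loss is the restriction of a strongly convex function on $\mathbb R^p$ whose minimizer is $\theta^*\in\{0,3\}^p$.

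*Remarks:*

1. Take $J=\lfloor(\log_{10}p)/8\rfloor$. The theorem shows that an error bound of the form $f(p)\kappa/k$ for DSPSA, valid throughout the class, must have $f(p)\ge c\log^2p$ for large $p$. Changing the gains or the perturbation law, or reusing old measurements, cannot avoid this.

2. The hard problems also satisfy the hypotheses of Wang's Theorem 3.1 in their original form. Start at 0 and use any of its gain sequences with $a_0\le\mu/(2b)$. Lemma 3.1(c) and its proof give $E\|\hat\theta_k-\theta^*\|^2\le p$ and $E\xi_k^2\le3b$ for all $k$.

*Proof.* By Propositions 2.1 and 2.2, the problems (2.2) have the stated properties. Choose the marks independently and uniformly in their blocks. It suffices to bound the average success probability.

We may assume that the algorithm measures at $z_0,\dots,z_{n-1}$ and returns $z_n$. Each $z_t$ is a function of a random seed and the first $t$ measurements. Let $q_j(t)$ be the probability that $z_t$ passes level $j$. The success probability is at most $q_J(n)$.

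Fix $t$, a level $j\ge1$, and a block of that level, with mark $I$. Let $I'$ be an independent uniform coordinate of this block, and obtain $S'$ from $S$ by replacing $I$ with $I'$. Consider two joint laws of $S$, $I'$, the seed, and the first $t$ measurements. Under $P$ the measurements come from $L_S$, and under $P'$ they come from $L_{S'}$. The chain rule for relative entropy and Proposition 2.3 give
$$\mathrm{KL}(P\|P')=\frac2\kappa\sum_{r=0}^{t-1}E_P\left(L_S(z_r)-L_{S'}(z_r)\right)^2\le\frac{5000}{\kappa}\sum_{r=0}^{t-1}q_{j-1}(r).$$

Under $P'$, the mark $I$ is independent of $z_t$. By (2.1) and (2.6),
$$P'(I\in H(z_t))\le65s/K^3\le K^{-2}.$$
Apply (2.7) with $\lambda=\log K>4J$ to get
$$P(I\in H(z_t))\le\frac1\lambda\left(\frac1K+\frac{5000}\kappa\sum_{r=0}^{t-1}q_{j-1}(r)\right).$$
Sum over the $s_j$ blocks of level $j$, and apply Markov's inequality to $|H(z_t)\cap S_j|$. With $\rho=10^4/(\kappa\lambda)$, this yields
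$$q_j(t)\le\frac1K+\rho\sum_{r=0}^{t-1}q_{j-1}(r).\tag{2.8}$$

Define $f_0=1$ and, for $x\ge0$,
$$f_j(x)=\frac1K+\int_0^xf_{j-1}(v)\,dv=\frac1K\sum_{i=0}^{j-1}\frac{x^i}{i!}+\frac{x^j}{j!}.$$
These functions are nondecreasing, so induction in (2.8) gives $q_j(t)\le f_j(\rho t)$. Finally, $\rho n\le J/10$ and $J!\ge(J/e)^J$. Therefore
$$q_J(n)\le\left(\frac{e^{1/10}}{100}\right)^J+\left(\frac e{10}\right)^J\le3^{-J}.$$
Q.E.D.

# Chapter 3. Rate of Convergence of DSPSA

In this chapter we show that DSPSA attains the lower bound. The squared Euclidean error adds up the fluctuations of all $p$ coordinates, even when each is too small to affect the rounding. We instead control the noise in the maximum norm and use a Lyapunov function that is flat near the minimizer.

In the lemmas and proofs, we translate the lattice so that $\theta^*=0$. We write $E_j$ for expectation given the history $\mathcal F_j$ before iteration $j$.

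## 3.1 Drift and Noise Estimates

**Lemma 3.1.** Assume (i) and (ii).

(a) For $\theta\in Q(m)$, we have $\bar g(m)^T\theta\ge\max\{\|\theta\|^2,\|\theta\|_1\}$.

(b) We have $\|\bar g(m)\|^2\le\kappa\max\{1,\|m\|^2/p\}$ and $\kappa\ge p$.

(c) If $0<a_k\le1/(2\kappa)$, then $E\|\hat\theta_{k+1}\|^2\le(1-a_k)E\|\hat\theta_k\|^2+p\kappa a_k^2$.

*Proof.* Integer vectors satisfy $\|z\|^2\ge\|z\|_1$. So the concave function $\bar g(m)^T\theta-\|\theta\|_1$ is nonnegative at the vertices of $Q(m)$, and hence on all of $Q(m)$. Together with (i), this proves (a).

The $\Delta_i$ are orthonormal, so Bessel's inequality gives $\|\bar g(m)\|^2\le E\,D(m,\Delta)^2$. Apply (i) with $m=\frac12\mathbf 1$ and $\theta$ a unit coordinate vector. Every component of $\bar g(\frac12\mathbf 1)$ is then at least 1. Both parts of (b) now follow from (ii).

For (c), we have $E_k[\xi_k\Delta_k]=\bar g(m_k)$ and $\|m_k\|^2\le2\|\hat\theta_k\|^2+p/2$. Hence
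$$E_k\|\xi_k\Delta_k\|^2=pE_k\xi_k^2\le\kappa\max\{p,\|m_k\|^2\}\le\kappa\left(p+2\|\hat\theta_k\|^2\right).$$
Expand $\|\hat\theta_k-a_k\xi_k\Delta_k\|^2$, and use (i) and $2\kappa a_k^2\le a_k$. Q.E.D.

The next lemma is deterministic. It uses the fact that one vector $\bar g(m)$ satisfies (i) at every point of its hypercube.

**Lemma 3.2.** Assume (i) and (ii), and let $0<\kappa a_j\le2^{-11}$. Let $\theta_j,x_j\in\mathbb R^p$, $0\le j\le n$, satisfy $\|x_j-\theta_j\|_\infty\le1/8$, and put $m_j=\lfloor\theta_j\rfloor+\frac12\mathbf 1$. Suppose that, whenever $j<n$ and $\|m_j\|^2\le3p$,
$$x_{j+1}=x_j-a_j\left(\bar g(m_j)+\zeta_j\right)\quad\text{with }\|\zeta_j\|_\infty\le\tfrac14.\tag{3.1}$$
If $\|x_0\|^2\le p$ and $\|x_0\|^2\exp(-\frac12\sum_{j<n}a_j)\le1/64$, then $\|\theta_n\|_\infty<1/2$.

*Proof.* Let $\phi$ be the continuous function that equals $i$ on $[i-\frac14,i+\frac14]$ for every integer $i$ and has slope 2 elsewhere. Put
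$$\psi(t)=\int_0^t\phi(v)\,dv,\qquad V(x)=\sum_{i=1}^p\psi(x_i).$$
Then $V$ is convex and nonnegative, $V(0)=0$, and $\nabla V$ is 2-Lipschitz. The function $\phi(t)-t$ is odd, 1-periodic, and bounded by $1/4$ in absolute value. Integrating it gives
$$t^2/2-1/16\le\psi(t)\le t^2/2.\tag{3.2}$$

Suppose that $V(x_j)\le p/2$, as holds for $j=0$. By (3.2), $\|x_j\|^2\le9p/8$. Thus
$$\|m_j\|\le\left(\sqrt{9/8}+5/8\right)\sqrt p<\sqrt{3p},$$
and (3.1) applies.

Let $v=\nabla V(x_j)$ and $M=\max\{\|v\|^2,\|v\|_1\}$. The function $\phi$ maps $[i-\frac14,i+\frac54]$ into $[i,i+1]$, so $v\in Q(m_j)$. Lemma 3.1(a) and convexity give
$$v^T(\bar g(m_j)+\zeta_j)\ge\tfrac34M,\qquad V(x_j)\le x_j^Tv\le\|v\|^2+\tfrac14\|v\|_1\le\tfrac54M.$$
By Lemma 3.1(b), $\|\bar g(m_j)+\zeta_j\|\le\sqrt{3\kappa}+\sqrt p/4\le2\sqrt\kappa$. Consequently,
$$V(x_{j+1})\le\left(1-\frac{a_j}2\right)V(x_j)+4\kappa a_j^2\le\left(1-\frac{a_j}2\right)V(x_j)+\frac{a_j}2\cdot\frac1{256}.$$

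In particular $V(x_{j+1})\le p/2$, so this recursion holds for all $j<n$. It yields
$$V(x_n)\le\frac{\|x_0\|^2}2\exp\Big(-\frac12\sum_{j<n}a_j\Big)+\frac1{256}<\frac1{64}.$$
Since $\psi(t)\ge1/64$ for $|t|\ge3/8$, we have $\|x_n\|_\infty<3/8$. Hence $\|\theta_n\|_\infty<1/2$. Q.E.D.

**Lemma 3.3.** Let $X_j\in\mathbb R^p$ be $\mathcal F_{j+1}$-measurable, with $E_j\|X_j\|_\infty^2\le\nu$ for a constant $\nu>0$. Let $0<a_j\le\bar a\le1$ be deterministic, and put $\omega=\bar a\nu$ and $\tau=\sum_{j<n}a_j$. Define
$$R_0=0,\qquad R_{j+1}=(1-a_j)R_j+a_j(X_j-E_jX_j).\tag{3.3}$$
Then
$$P\Big(\max_{j\le n}\|R_j\|_\infty>\tfrac18\Big)\le2^{10}\omega\tau+2p(1+\tau)\exp\left(-2^{-12}/\omega\right).$$
The first term can be omitted if $\|X_j\|_\infty\le64\nu$ for all $j$.

*Proof.* We use the maximal inequality for nonnegative supermartingales in the following form. If $Z_j\ge0$ is adapted and $E_jZ_{j+1}\le Z_j+c_j$ for constants $c_j\ge0$, then
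$$P\Big(\max_{j\le n}Z_j\ge x\Big)\le\Big(EZ_0+\sum_{j<n}c_j\Big)\Big/x.\tag{3.4}$$
Write $X_j=X_j'+X_j''$, where $X_j'=X_j\mathbf 1\{\|X_j\|_\infty\le64\nu\}$. Applying (3.3) to each part gives $R_j=R_j'+R_j''$.

First consider the large values. Put $B_j=\|X_j''\|_\infty$, so that $E_jB_j\le1/64$ and
$$\|X_j''-E_jX_j''\|_\infty\le(B_j-E_jB_j)+1/32.$$
Let $Y_j$ be the scalar process obtained from (3.3) with $B_j$ in place of $X_j$. The solution of (3.3) has nonnegative weights with sum at most 1, so $\|R_j''\|_\infty\le Y_j+1/32$. Also $E_jY_{j+1}^2\le Y_j^2+\omega a_j$. By (3.4),
$$P\Big(\max_{j\le n}\|R_j''\|_\infty>\tfrac1{16}\Big)\le2^{10}\omega\tau.$$
If all $\|X_j\|_\infty\le64\nu$, then $R''=0$ and this term is absent.

For the small values, fix a coordinate $i$ and a sign. Let $\lambda=1/(128\omega)$ and $Z_j=\exp(\pm\lambda R_{ji}')$. The variable $\pm\lambda a_j(X_{ji}'-E_jX_{ji}')$ has conditional mean zero and absolute value at most 1. Its conditional variance is at most $\lambda^2a_j^2\nu\le a_j\lambda/128$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and then the weighted arithmetic–geometric mean inequality, we get
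$$E_jZ_{j+1}\le Z_j^{1-a_j}\left(e^{\lambda/128}\right)^{a_j}\le Z_j+a_je^{\lambda/128}.$$
By (3.4), the probability that some $Z_j$ reaches $e^{\lambda/16}$ is at most $(1+\tau)e^{-\lambda/32}$. A union bound over coordinates and signs completes the proof. Q.E.D.

## 3.2 Upper Bound for Finite Sample Performance

**Theorem 3.1.** Let $\ell=\log(64p)$. Run DSPSA from $\hat\theta_0=0$ with
$$a_k=\frac{8\ell}{\mu\,(k+16\kappa\ell)}.$$
For every problem in $\mathcal C(p,\mu,b)$ and every $k\ge1$,
$$P\left([\hat\theta_k]\ne\theta^*\right)\le2^{20}\,\frac{\kappa\ell^2}{k}.$$

*Remark:* These gains belong to Wang's family $a/(1+A+k)^\alpha$, with $\alpha=1$. The loss need not be convex, and no moment of the noise beyond the second is assumed.

*Proof.* After translation, $\theta^*=0$ and $\|\hat\theta_0\|\le p^4$. Put $\beta=\kappa\ell/k$. We may assume $\beta\ell\le2^{-20}$, since otherwise the bound exceeds 1. Let $t_j=j+16\kappa\ell$ and $k_0=\lfloor k/2\rfloor$.

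The gains satisfy
$$a_j\le\frac1{2\kappa},\qquad 1-a_j\le\left(\frac{t_j}{t_{j+1}}\right)^{8\ell},\qquad 2a_j-a_j^2\le2a_{j+1}.$$
Induction in Lemma 3.1(c) therefore gives
$$E\|\hat\theta_j\|^2\le p^8(t_0/t_j)^{8\ell}+2p\kappa a_j.$$
We have $t_{k_0}\ge k-k_0\ge k/2$. Thus $t_0/t_{k_0}\le32\beta\le e^{-1}$ and $\kappa a_{k_0}\le16\beta$. At $j=k_0$, the first term is at most $32\beta p^8e^{1-8\ell}\le32\beta$. Markov's inequality gives
$$P\left(\|\hat\theta_{k_0}\|^2>p\right)\le64\beta.\tag{3.5}$$

For $k_0\le j<k$, we have $k-k_0\le t_j\le2k$. Hence
$$2\ell\le\tau:=\sum_{j=k_0}^{k-1}a_j\le8\ell.$$
Apply Lemma 3.3 from time $k_0$ with
$$X_j=\xi_j\Delta_j\mathbf 1\{\|m_j\|^2\le3p\},\qquad \nu=3\kappa,\qquad \bar a=16\ell/k.$$
Here $\omega=48\beta$ and $2p(1+\tau)\le e^{2\ell}$. Since $2\ell\le2^{-19}/\beta$, we obtain
$$P\Big(\max_{k_0\le j\le k}\|R_j\|_\infty>\tfrac18\Big)\le2^{19}\beta\ell+\exp\left(2\ell-2^{-18}/\beta\right)\le2^{19}\beta(\ell+1).\tag{3.6}$$

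Suppose that neither of the events in (3.5) and (3.6) occurs, and put $x_j=\hat\theta_j+R_j$. Whenever $\|m_j\|^2\le3p$, the noise cancels:
$$x_{j+1}=x_j-a_j\left(\bar g(m_j)+R_j\right).$$
Also $\kappa a_j\le16\beta\le2^{-11}$, $\|x_{k_0}\|^2\le p$, and $pe^{-\tau/2}\le1/64$. Lemma 3.2 gives $\|\hat\theta_k\|_\infty<1/2$, so $[\hat\theta_k]=\theta^*$.

Since $\ell>4$, the bounds in (3.5) and (3.6) sum to at most $2^{20}\beta\ell$. Q.E.D.

# Chapter 4. Minimax Number of Measurements

In this chapter we determine the dependence on the error probability. We first show that checking a proposed minimizer costs only one factor of $\log p$.

## 4.1 Testing a Candidate Point

**Lemma 4.1.** For $z\in\mathbb Z^p$ and $0<\eta\le1/4$, there is a test of whether $z=\theta^*$ that errs with probability at most $\eta$ on every problem in $\mathcal C(p,\mu,b)$. It uses at most $C\kappa\log(p/\eta)$ measurements, where $C$ is an absolute constant.

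*Proof.* The test has two stages. For the analysis, translate so that $\theta^*=0$.

*Stage 1.* Run DSPSA from $z$ for $\lceil320\kappa\rceil$ iterations with the constant gain $1/(64\kappa)$. Call the run *short* if its endpoint $\theta'$ satisfies $\|\theta'-z\|\le\sqrt p/4$. Make $\lceil8\log(2/\eta)\rceil$ such runs, and reject unless more than half are short.

Lemma 3.1(c) gives $E\|\theta'\|^2\le(\|z\|^2+p)/64$, conditionally on the earlier runs. So $\|\theta'\|^2\le(\|z\|^2+p)/16$ with conditional probability at least $3/4$. On this event the run is short if $z=0$, and it is not short if $\|z\|^2>p$. By the Azuma–Hoeffding inequality, this stage errs in either case with probability at most $\eta/2$. It remains to treat $\|z\|^2\le p$.

*Stage 2.* Put
$$\nu=3\kappa,\qquad a=\frac1{2^{12}\nu\log(16p/\eta)},\qquad n=\lceil2/a\rceil.$$
Starting from $\theta_0=z$, run the truncated DSPSA recursion
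$$\theta_{j+1}=\theta_j-aX_j,\qquad X_j=\xi_j\Delta_j\mathbf 1\{|\xi_j|\le64\nu\}.$$
Reject at the first $j\le n$ with $\|\theta_j-z\|_\infty\ge1/2$. Accept if there is no such $j$. Let $n'\le n$ be the index at which the recursion stops, and set $X_j=0$ for $j\ge n'$.

For $j<n'$ we have $z\in Q(m_j)$, so $\|m_j\|^2\le9p/4$. Hence $E_j\xi_j^2\le\nu$ and $\|E_jX_j-\bar g(m_j)\|_\infty\le1/64$. Since $2\le na\le3$, Lemma 3.3 gives $\max_j\|R_j\|_\infty\le1/8$ with probability at least $1-\eta/2$. On this event, $x_j=\theta_j+R_j$ satisfies (3.1) for all $j<n'$.

If $z=0$, then $x_0=0$. Lemma 3.2 gives $\|\theta_{n'}\|_\infty<1/2$, so the test accepts. If $z\ne0$ and the test accepts, then (3.1) and Lemma 3.1(a) give
$$z^T(x_0-x_n)\ge\tfrac34na\|z\|_1\ge\tfrac32\|z\|_1.$$
This contradicts $\|x_0-x_n\|_\infty\le5/8$.

The total error probability is therefore at most $\eta$, and the run lengths give the stated cost. Q.E.D.

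## 4.2 Matching Bounds

Consider the algorithms that, on every problem in $\mathcal C(p,\mu,b)$, stop almost surely and return $\theta^*$ with probability at least $1-\delta$. Let $n^*(p,\kappa,\delta)$ be the infimum, over these algorithms, of the worst-case expected number of measurements.

**Theorem 4.1.** There are absolute constants $c,C>0$ such that, for $p\ge2$, $\kappa\ge1600p$, and $0<\delta\le1/4$,
$$c\,\kappa\left(\log^2p+\log\frac1\delta\right)\le n^*(p,\kappa,\delta)\le C\,\kappa\left(\log^2p+\log\frac1\delta\right).$$

*Proof.* For the upper bound, work in rounds $r=1,2,\dots$. In round $r$, start a new run of DSPSA as in Theorem 3.1, with $\lceil2^{22}\kappa\ell^2\rceil$ iterations. Test its rounded output by Lemma 4.1 with $\eta=\delta2^{-r}$, and stop if it is accepted.

A wrong point is returned with probability at most $\sum_r\delta2^{-r}=\delta$. Each round stops with conditional probability at least $\frac34\cdot\frac78>\frac12$. The expected cost is thus at most a constant times
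$$\sum_{r\ge1}2^{1-r}\kappa\left(\ell^2+r+\log\frac1\delta\right),$$
which has the required order.

For the lower bound, first use independent $N(0,\kappa/4)$ noise with the two losses
$$L_0(\theta)=\sum_ih(\theta_i),\qquad L_1(\theta)=L_0(\theta)+10u(\theta_1).$$
Their minimizers are $0$ and $(3,0,\dots,0)$, so (iii) holds. Condition (ii) follows from the edge bound in Proposition 2.1. Condition (i) follows as in Proposition 2.2: noncritical coordinates satisfy (2.4), and the one possible critical coordinate has $G_1\ge5$.

Since $|L_0-L_1|\le30$, each measurement contributes at most $1800/\kappa$ to the relative entropy. Let $N$ be the number of measurements. Apply (2.7), with $\lambda=\log(1/\delta)$, to the event that the algorithm returns 0 within $t$ measurements. Letting $t\to\infty$ gives
$$\frac{1800}\kappa E_{L_0}N\ge\frac34\log\frac1\delta-\log2\ge\frac14\log\frac1\delta.\tag{4.1}$$
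For $p<10^8$, this already proves the lower bound with a suitable $c$.

For $p\ge10^8$, put $J=\lfloor(\log_{10}p)/8\rfloor$ and $n_0=4\cdot10^{-5}\kappa J^2$. Suppose that an admissible algorithm has worst-case expected cost at most $n_0/4$. If we stop it after $\lfloor n_0\rfloor$ measurements, Markov's inequality shows that it still succeeds with probability at least $1/2$ on every problem. This contradicts Theorem 2.1. Thus $n^*\ge n_0/4$, and combining this with (4.1) proves the theorem. Q.E.D.

# Chapter 5. Conclusions

This chapter collects the results and lists the questions that remain.

## 5.1 Summary

On the class $\mathcal C(p,\mu,b)$, the factor $p$ in Wang's bound on the error probability can be replaced by a constant times $\log^2p$. When $b/\mu^2\ge1600p$, no algorithm achieves a smaller order, even on strongly convex losses with Gaussian noise. In this range, DSPSA with suitable gains is minimax optimal up to a constant at any fixed error probability $\delta\le1/4$. With restarts and the test of Lemma 4.1, the constant is also uniform in $\delta$.

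## 5.2 Future Work

Our upper bound uses the inner product condition on whole hypercubes. We have not proved it under the averaged hypotheses of Wang's Theorem 3.1. The lower bound leaves out the range $p\le\kappa<1600p$, and its losses are nonsmooth. It would be useful to know whether the second logarithm is needed for diagonally dominant quadratics, and to reduce the constants to practical values.
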